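\documentclass[11pt]{article}

\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Hyp}{\operatorname{Hyp}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}

\title{On the probability that a finite-population U-statistic exceeds its mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Assign real weights to the $t$-subsets of a population of size $n$, draw $k$ elements without replacement, and let $U$ be the total weight of the $t$-subsets of the sample. Set $\pi_t=\binom kt/\binom nt$. For $t=1$, the recently proved Manickam--Mikl\'os--Singhi conjecture says that $\Prb(U\ge\Exp(U))\ge\pi_1$ when $n\ge4k$. We find the exact range of this bound in every higher order, for large populations. If $2\le t<k<n$ and $n\ge n_0(t)$, then $\Prb(U\ge \Exp(U))\ge\pi_t$ holds for all choices of weights if and only if
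\[
n-t+1\,\ge\,(k-t+1)(k-t+2)\, ,
\]
which is Fisher's inequality for Steiner systems. We also describe the cases of equality. The proof rests on a bound that is valid whenever $1\le t\le k\le n/2$: every non-constant $U$ satisfies $\Prb(U>\Exp(U))\ge\pi_t/(1+C_tk/n)$. For $k>t$ this is best possible apart from the value of the constant $C_t$.
\end{abstract}

\section{Introduction}

This article concerns the probability that a statistic of a sample without replacement reaches its expected value. That probability can be small. Mark two of the $n$ elements of a population, draw $k$ elements, where $2\le k<n$, and let $U$ be the indicator that both marked elements are drawn. Then $\Prb(U\ge\Exp(U))=\frac{k(k-1)}{n(n-1)}$.

The variable $U$ is a sum over the pairs in the sample, as are the sample covariance and the number of edges that the sample spans in a graph. Is it the worst such sum? We show that, for large $n$ and $2<k<n$, the answer is yes precisely when $n\ge k^2-k+1$, and we settle the same question for sums over $t$-subsets. We first fix some terminology.

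\subsection{Notation and definitions}

Write $[n]=\{1,\ldots,n\}$, $x_+=\max\{0,x\}$ and $(x)_j=x(x-1)\cdots(x-j+1)$. For a random variable $V$, set $\|V\|_r=\Exp(|V|^r)^{1/r}$. The letters $t,k,n$ denote integers with $1\le t\le k<n$. An \emph{$m$-set} is an $m$-element subset of $[n]$, and $X_m$ is a uniformly random $m$-set. The \emph{sample} is $X=X_k$. The number of its elements in a fixed $i$-set has the hypergeometric distribution $\Hyp(n,i,k)$. We put
\[
p=\frac kn \qquad\text{and}\qquad \pi_j=\frac{(k)_j}{(n)_j}\, ,\quad 0\le j\le n\, ,
\]
so that $\pi_j$ is the probability that $X$ contains a given $j$-set. Note that $\pi_j\le p^j$, and that $\pi_j\ge p^j j!/j^j\ge (p/e)^j$ when $1\le j\le k$.

A \emph{kernel of order $t$} assigns a real weight $w_T$ to each $t$-set $T$. It defines the function
\[
F(K)=\sum_{T\subseteq K}w_T\, ,\qquad K\subseteq[n]\, ,
\]
and $U=F(X)$ is called a \emph{U-statistic of order $t$}. Its mean is $\pi_t\sum_Tw_T$. For $|S|\le t$ we have $\sum_{T\supseteq S}\one_{\{T\subseteq X\}}=\binom{k-|S|}{t-|S|}\one_{\{S\subseteq X\}}$. Hence the U-statistics of order $t$ are exactly the polynomials of degree at most $t$ in the indicators $\one_{\{v\in X\}}$. In particular, $U-\Exp(U)$ is again one of them.

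The \emph{star} of a $t$-set $T$ is the family of all $k$-sets containing $T$. It has $\binom{n-t}{k-t}=\pi_t\binom nk$ members.

\subsection{Related work and main results}

A hypergeometric random variable $H\sim\Hyp(n,i,k)$ is a U-statistic of order one with weights in $\{0,1\}$. Ai, Karagiannis, Ku\v{z}elka and Pelekis~\cite{AKKP} proved that, if $ik/n$ and $(n-i)(n-k)/n$ are at least $\log(4/3)$, then $\Prb(H>\Exp(H))$ is at least $1/6$, and at least $1/4$ when the mean is not an integer. With no condition on $i$, Ai and Pelekis~\cite{AP} had shown that $\Prb(H\ge\Exp(H))\ge k/n$ for $n\ge 8k$.

A motivation for the latter bound was a conjecture of Manickam, Mikl\'os and Singhi~\cite{MM,MS} on arbitrary real weights. It was verified for $n\ge33k^2$ by Alon, Huang and Sudakov~\cite{AHS}, and for $n\ge10^{46}k$ by Pokrovskiy~\cite{Pok}. Complete proofs have now appeared in three preprints.

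\begin{theorem}[Fan and Chen~\cite{FC}; Wen and Lv~\cite{WL}; see also~\cite{MMSproof}]\label{thm:MMS}
If $n\ge4k$, then every U-statistic of order one satisfies $\Prb(U\ge\Exp(U))\ge k/n$.
\end{theorem}

Liu~\cite{Liu} has since extended the range to $3n>10k$.

For orders $t\ge2$, upper bounds on the tails continue to be studied (see~\cite{ACKW}), but we know of only two sources of lower bounds at the mean. The first is hypercontractivity. A non-constant polynomial of degree $t$ in \emph{independent} Bernoulli variables of parameter $p\le1/2$ exceeds its mean with probability at least $(p/15)^t$ (see~\cite[Chapter~10]{OD}, and also~\cite{AH}). This has the right order in $p$, but it loses a factor exponential in $t$.

The second is a standard averaging argument. A \emph{Steiner system} $S(t,k,n)$ is a family of $k$-sets, called blocks, that covers each $t$-set exactly once. It has $1/\pi_t$ blocks, and $F$ averages to $\Exp(U)$ over them, so some block $K$ has $F(K)\ge\Exp(U)$. Relabelling the points at random gives
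\begin{equation}\label{eq:star}
\Prb\big(U\ge\Exp(U)\big)\,\ge\,\pi_t\, .
\end{equation}
The bound is attained by $U=\one_{\{T\subseteq X\}}$. However, Steiner systems require divisibility conditions on $n$, and Keevash's existence theorem~\cite{Kee} also needs $n$ to be large in terms of $k$.

Our first result shows that~\eqref{eq:star} is asymptotically correct as soon as the sampling fraction tends to zero, even for the probability of a strict excess.

\begin{theorem}\label{thm:general}
For every $t\ge1$ there is a constant $C_t$ with the following property. If $t\le k\le n/2$ and $U$ is a non-constant U-statistic of order $t$, then
\[
\Prb\big(U>\Exp(U)\big)\,\ge\,\frac{\pi_t}{1+C_t\,k/n}\, .
\]
\end{theorem}

If $T$ and $T'$ are $t$-sets with $t-1$ common elements, then $\one_{\{T\subseteq X\}}-\one_{\{T'\subseteq X\}}$ has mean zero, and is positive with probability $\pi_t/\bigl(1+\frac{k-t}{n-k}\bigr)$. For $k>t$ we have $\frac{k-t}{n-k}\ge\frac{k}{(t+1)n}$, so only the value of $C_t$ can be improved.

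\subsection{The exact bound}

Theorems~\ref{thm:MMS} and~\ref{thm:general} might suggest that~\eqref{eq:star} itself holds once $n$ is a large multiple of $k$. This is false for every $t\ge2$. The correct condition is
\begin{equation}\label{eq:fisher}
n-t+1\,\ge\,(k-t+1)(k-t+2)\, .
\end{equation}
This is a classical necessary condition for the existence of an $S(t,k,n)$ with $2\le t<k<n$. It is obtained by applying Fisher's inequality to the blocks through $t-2$ fixed points (see~\cite[Chapter~19]{vLW}). Our main result is the following.

\begin{theorem}\label{thm:exact}
For every $t\ge2$ there are constants $n_0(t)$ and $\delta_t>0$ such that the following hold for $t<k<n$.
\begin{enumerate}
\item If~\eqref{eq:fisher} fails, then some U-statistic of order $t$ satisfies $\Prb(U\ge\Exp(U))<\pi_t$.
\item If~\eqref{eq:fisher} holds and $n\ge n_0(t)$, then every U-statistic of order $t$ satisfies
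\[
\Prb\big(U\ge\Exp(U)\big)\,\ge\,\pi_t\, .
\]
Moreover, if this probability is at most $(1+\delta_t)\pi_t$, then there is a $t$-set $T$ such that $U>\Exp(U)$ whenever $T\subseteq X$. In particular, equality holds if and only if the samples with $U\ge\Exp(U)$ form a star.
\end{enumerate}
\end{theorem}

The constant $n_0(t)$ does not depend on $k$. For each $t\ge2$, the theorem therefore decides the validity of~\eqref{eq:star} for all but finitely many pairs $(n,k)$ with $t<k<n$. When $t=2$, the threshold $k^2-k+1$ is the number of points of a projective plane of order $k-1$, and the conclusion holds whether or not such a plane exists.

Some lower bound on $n$ is needed in general (see Remark~\ref{rem:small}). We do not compute $n_0(t)$, nor the exact minimum of $\Prb(U\ge\Exp(U))$ when~\eqref{eq:fisher} fails. For $k\le n/2$, that minimum lies between $\pi_t/(1+C_tk/n)$ and $\pi_t$.

\subsection{Organization}

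Section~\ref{sec:general} proves Theorem~\ref{thm:general}, by showing that a U-statistic which rarely exceeds its mean must do so on most of one star. Section~\ref{sec:exact} passes from most of the star to all of it, and proves Theorem~\ref{thm:exact}. Section~\ref{sec:applications} gives applications to sampling designs, induced subhypergraphs and sample covariances.

The plan of first finding one large weight is familiar from the case $t=1$ (see~\cite{AHS}), where fourth moments have also been used~\cite{WL}. The principle that poor moment comparisons are caused by a few coordinates underlies the global hypercontractivity of Keevash, Lifshitz, Long and Minzer~\cite{KLLM}. The only outside result used in the proofs of Theorems~\ref{thm:general} and~\ref{thm:exact} is Bonami's inequality.

\section{Proof of Theorem~\ref{thm:general}}\label{sec:general}

From now on, $C$ and $c$ denote positive constants that depend only on $t$ and may change from line to line. In this section $1\le t\le k\le n/2$, and $w$ is a kernel of order $t$, with associated function $F$ and U-statistic $U=F(X)$.

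We shall use the following consequence of the Cauchy--Schwarz inequality. If $V$ is not identically zero and $\Exp(V)\ge0$, then $\frac12\|V\|_1\le\Exp(V_+)\le\|V\|_2\,\Prb(V>0)^{1/2}$, and so
\begin{equation}\label{eq:CS}
\Prb(V>0)\,\ge\,\frac{\|V\|_1^2}{4\|V\|_2^2}\, .
\end{equation}

The first lemma allows us to change the size of the sample. For $D\subseteq[n]$ and $0\le i\le t$, set
\[
G_i(D)=\sum_{T:\,|T\setminus D|=i}w_T\, ,
\]
and note that $G_0=F$.

\begin{lemma}\label{lem:size}
For $0\le m\le k$ and $0\le i\le t$, we have $\|G_i(X_m)\|_1\le Cp^{-i}\|U\|_1$.
\end{lemma}

\begin{proof}
Let $k\le s\le2k$. For an $s$-set $L$, the value $F(L)$ is $(s)_t/(k)_t$ times the average of $F$ over the $k$-subsets of $L$. Hence $\|F(X_s)\|_1\le(2e)^t\|U\|_1$.

For an $m$-set $D$, consider the polynomial
\[
\varphi_D(x)=\sum_{i=0}^tG_i(D)\,\frac{(x-m)_i}{(n-m)_i}\, .
\]
For an integer $s$ with $m\le s\le n$, the value $\varphi_D(s)$ is the average of $F$ over the $s$-sets containing $D$. Therefore
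\begin{equation}\label{eq:nodes}
\|\varphi_{X_m}(s)\|_1\le\|F(X_s)\|_1\le C\|U\|_1\qquad\text{for all integers } s\in[k,2k]\, .
\end{equation}
The nodes $s_l=k+l\lfloor k/t\rfloor$, for $0\le l\le t$, lie in $[k,2k]$ and are at least $k/(2t)$ apart. Each Lagrange basis polynomial for these nodes is a product of $t$ linear factors. On $[0,2k]$, each factor is at most $4t$ and its slope is at most $2t/k$, both in absolute value. It follows that
\[
|\varphi_D^{(i)}(x)|\le Ck^{-i}\sum_{l=0}^t|\varphi_D(s_l)|\qquad\text{for } x\in[0,2k]\, .
\]
The $i$-th forward difference of $\varphi_D$ at $m$ equals $i!\,G_i(D)/(n-m)_i$. By the mean value theorem it also equals $\varphi_D^{(i)}(x)$ for some $x\in[m,m+i]\subseteq[0,2k]$. Thus $|G_i(D)|\le C(n/k)^i\sum_l|\varphi_D(s_l)|$, and~\eqref{eq:nodes} finishes the proof.
\end{proof}

Next we bound the weights in terms of $\|U\|_1$. Set $W=\sum_Tw_T^2$.

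\begin{lemma}\label{lem:weights}
We have
\[
\sum_{T:\,w_T\ne0}\frac{w_T^2}{\sqrt{w_T^2+pW}}\,\le\,\frac{C\|U\|_1}{\pi_t}
\qquad\text{and}\qquad
\sqrt W\,\le\,\frac{C\|U\|_1}{\pi_t}\, .
\]
\end{lemma}

\begin{proof}
Bonami's inequality (\cite{Bon}; see also~\cite[Chapter~9]{OD}) states that a polynomial $g$ of degree at most $t$ in independent uniform signs satisfies $\|g\|_4\le3^{t/2}\|g\|_2$. Since $\|g\|_2\le\|g\|_1^{1/3}\|g\|_4^{2/3}$, this gives $\|g\|_2\le3^t\|g\|_1$.

Let $\xi_v$, $v\in[n]$, be independent uniform signs, independent of $X$, and let $X'=\{v\in X:\xi_v=1\}$. Given $X$, the variable
\[
F(X')=\sum_{T\subseteq X}w_T\prod_{v\in T}\frac{1+\xi_v}{2}
\]
is a multilinear polynomial in the signs, whose coefficients of degree $t$ are the numbers $2^{-t}w_T$ with $T\subseteq X$. Set $Z=\sum_{T\subseteq X}w_T^2$. Parseval's identity and the preceding paragraph yield
\[
\Exp(\sqrt Z)\le6^t\|F(X')\|_1\le C\|U\|_1\, .
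\]
The last step uses Lemma~\ref{lem:size} with $i=0$, which applies because $X'$ is uniform given its size.

If $T'\ne T$, then $\Prb(T'\subseteq X\mid T\subseteq X)\le p$. Hence $\Exp(Z\mid T\subseteq X)\le w_T^2+pW$, and Jensen's inequality gives
\[
\Exp(\sqrt Z)=\pi_t\sum_{T:\,w_T\neq0}w_T^2\,\Exp\big(Z^{-1/2}\mid T\subseteq X\big)\,\ge\,\pi_t\sum_{T:\,w_T\ne0}\frac{w_T^2}{\sqrt{w_T^2+pW}}\, .
\]
This proves the first bound. The second follows because each denominator is at most $\sqrt{2W}$.
\end{proof}

\begin{lemma}\label{lem:second}
We have $\|U\|_2^2\le p^tW+Cp^{1-t}\|U\|_1^2$. In particular, $\|U\|_2^2\le Cp^{-t}\|U\|_1^2$.
\end{lemma}

\begin{proof}
For $|S|\le t$ set $w_S=\sum_{T\supseteq S}w_T$, and let $W_j=\sum_{|S|=j}w_S^2$, so that $W_t=W$. We claim that
\begin{equation}\label{eq:Wj}
\sqrt{W_j}\le Cp^{-t}\|U\|_1\qquad\text{for } 0\le j\le t\, .
\end{equation}
For $j=0$ this follows from $\Exp(U)=\pi_tw_\emptyset$. For $j\ge1$, the numbers $w_S$ with $|S|=j$ form a kernel of order $j$, whose U-statistic is
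\[
U_j=\sum_Tw_T\binom{|T\cap X|}{j}=\sum_{i=0}^{t-j}\binom{t-i}{j}G_i(X)\, .
\]
Lemma~\ref{lem:size} gives $\|U_j\|_1\le Cp^{j-t}\|U\|_1$, and Lemma~\ref{lem:weights}, applied in order $j$, gives~\eqref{eq:Wj}.

Let $\beta_j$ be the probability that $X$ contains $2t-j$ given elements and misses $j$ other given elements. This is well defined since $n\ge2t$, and $0\le\beta_j\le p^{2t-j}$. Fix $2t$ elements, require $2t-i$ specified ones to lie in $X$, and split according to which of the other $i$ are missed. This shows that $\pi_{2t-i}=\sum_j\binom ij\beta_j$ for $0\le i\le t$. Consequently,
\[
\|U\|_2^2=\sum_{T,T'}w_Tw_{T'}\,\pi_{2t-|T\cap T'|}=\sum_{j=0}^t\beta_j\sum_{T,T'}w_Tw_{T'}\binom{|T\cap T'|}{j}=\sum_{j=0}^t\beta_jW_j\, .
\]
The term $j=t$ is at most $p^tW$. By~\eqref{eq:Wj}, for every $j\le t$ the $j$-th term is at most $Cp^{-j}\|U\|_1^2$. Both assertions follow.
\end{proof}

The next lemma compares $U$ with $w_T$ on the star of $T$.

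\begin{lemma}\label{lem:flat}
For every $t$-set $T$, we have $\Exp\big(|U-w_T|\cdot\one_{\{T\subseteq X\}}\big)\le Cp\,\|U\|_1$.
\end{lemma}

\begin{proof}
If $K\supseteq T$, then inclusion--exclusion gives $\sum_{S\subseteq T}(-1)^{|S|}F(K\setminus S)=w_T$. Hence
\[
|F(K)-w_T|\le\sum_{\emptyset\ne S\subseteq T}|F(K\setminus S)|\, .
\]
Fix $S\subseteq T$ of size $s\ge1$. The map $K\mapsto K\setminus S$ is injective on the star of $T$, so
\[
\Exp\big(|F(X\setminus S)|\cdot\one_{\{T\subseteq X\}}\big)\le\frac{\binom n{k-s}}{\binom nk}\,\|F(X_{k-s})\|_1\, .
\]
The ratio is at most $\bigl(\frac k{n-k+1}\bigr)^s\le2p$, and Lemma~\ref{lem:size} bounds the norm by $C\|U\|_1$.
\end{proof}

We can now locate the star.

\begin{lemma}\label{lem:almost}
There is a constant $C_*=C_*(t)$ with the following property. If $U$ is non-constant, $\Exp(U)=0$ and $\Prb(U>0)\le2\pi_t$, then some $t$-set $T$ satisfies
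\[
\Prb(U\le0\mid T\subseteq X)\le C_*\,p\, .
\]
\end{lemma}

\begin{proof}
Scale the kernel so that $\|U\|_1=\pi_t$. The weights sum to zero and do not all vanish, so $\veps=\max_Tw_T$ is positive. Lemma~\ref{lem:weights} gives first $W\le C$ and then
\begin{equation}\label{eq:mixed}
\sum_T\frac{w_T^2}{|w_T|+\sqrt p}\,\le\, C\, .
\end{equation}
Set $\tau=\veps+\sqrt p$. Define $w'_T=w_T$ if $w_T\ge-\tau$, and $w'_T=0$ otherwise. The U-statistic $U'$ with kernel $w'$ satisfies $U'\ge U$. The denominator in~\eqref{eq:mixed} is at most $2\tau$ for a retained weight, and at most $2|w_T|$ for a deleted one. Hence
\[
\sum_T(w'_T)^2\le C\tau\qquad\text{and}\qquad\sum_T|w_T-w'_T|\le C\, .
\]
The second bound implies $\|U'\|_1\le C\pi_t$. Lemma~\ref{lem:second}, applied to $w'$, now yields
\[
\|U'\|_2^2\le Cp^t\tau+Cp^{1-t}\pi_t^2\le C\tau\pi_t\, .
\]
Therefore
\[
\frac{\pi_t}{2}=\Exp(U_+)\le\Exp\big(U'\cdot\one_{\{U>0\}}\big)\le\|U'\|_2\,\Prb(U>0)^{1/2}\le C\sqrt\tau\,\pi_t\, .
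\]
We conclude that $\veps+\sqrt p\ge2c_0$ for some constant $c_0=c_0(t)>0$.

If $\sqrt p\ge c_0$, the assertion is trivial provided $C_*\ge c_0^{-2}$. Otherwise $\veps\ge c_0$, and we choose $T$ with $w_T=\veps$. On the event $\{U\le0\}$ we have $|U-w_T|\ge c_0$. Lemma~\ref{lem:flat} and Markov's inequality give $\Prb(U\le0,\,T\subseteq X)\le Cp\,\pi_t$, as required.
\end{proof}

To prove Theorem~\ref{thm:general}, we may assume that $\Exp(U)=0$. Lemma~\ref{lem:almost} shows that $\Prb(U>0)\ge(1-C_*p)\pi_t$. If $C_*p\le1/2$, this is at least $\pi_t/(1+2C_*p)$. If $C_*p>1/2$, we use instead the bound $\Prb(U>0)\ge c\,\pi_t$, which follows from~\eqref{eq:CS} and Lemma~\ref{lem:second}. In this case $c\ge1/(1+2C_*p/c)$. The theorem follows with $C_t=2C_*\max\{1,1/c\}$.

\section{Proof of Theorem~\ref{thm:exact}}\label{sec:exact}

Let $2\le t<k<n$, and set $a=k-t+2$ and $N=n-t+2$. Then $3\le a<N$, and~\eqref{eq:fisher} becomes
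\begin{equation}\label{eq:fisher2}
N\ge a^2-a+1\, .
\end{equation}

We start with the first assertion. The construction adapts the second-moment proof of Fisher's inequality. Fix sets $S\subset T\subset K$ of sizes $t-2$, $t$ and $k$. Let $H=|X\cap(K\setminus S)|$, and define
\[
Q=\one_{\{S\subseteq X\}}\cdot\frac{(H-1)(H-2)}{(a-1)(a-2)}\, .
\]
This is a polynomial of degree at most $t$ in the indicators $\one_{\{v\in X\}}$. It is non-negative because $H$ is an integer, and it equals $1$ when $X=K$. Given $S\subseteq X$, we have $H\sim\Hyp(N,a,a)$, so $H$ and $H(H-1)$ have conditional means $\frac{a^2}{N}$ and $\frac{a^2(a-1)^2}{N(N-1)}$. Since $\pi_t=\pi_{t-2}\frac{a(a-1)}{N(N-1)}$, a direct computation gives
\[
\pi_t-\Exp(Q)=\pi_{t-2}\cdot\frac{2(N-a)(a^2-a+1-N)}{N(N-1)(a-1)(a-2)}\, .
\]
If~\eqref{eq:fisher2} fails, this is positive. Choose $\theta$ with $\Exp(Q)/\pi_t<\theta<1$, and set
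\begin{equation}\label{eq:example}
U=\theta\cdot\one_{\{T\subseteq X\}}-Q\, .
\end{equation}
Then $\Exp(U)>0$, whereas $U\le0$ outside the star of $T$, and $U<0$ when $X=K$. So the samples with $U\ge\Exp(U)$ all lie in the star of $T$ and differ from $K$. This proves the first assertion.

For the rest of the section we assume~\eqref{eq:fisher} and take $n$ large in terms of $t$. The symbol $o(1)$ refers to $n\to\infty$ with $t$ fixed, uniformly in $k$. By~\eqref{eq:fisher} we have $3\le k\le\sqrt n+t$, and hence $p=o(1)$. Define
\[
m=\max\{k,\lfloor n/k\rfloor\}\, .
\]
If $k^2\le n$, then $m=\lfloor n/k\rfloor$ and $1-p\le mp\le1$. If $k^2>n$, then $m=k$ and $1<mp\le(1+t/\sqrt n)^2$. In both cases $mp=1+o(1)$. We may therefore assume that
\begin{equation}\label{eq:m}
2t\le\frac1{2p}\le m\le\frac2p\, ,\qquad n-m\ge2k\, ,\qquad\frac m{n-k}\le\frac3{2k}\le\frac12\, .
\end{equation}

We need two lemmas. The first concerns the samples that meet a given $m$-set in fewer than $t$ elements.

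\begin{lemma}\label{lem:shell}
There is a constant $c_*=c_*(t)>0$ with the following property. Let $U=F(X)$ be a U-statistic of order $t$, let $D$ be an $m$-set, and let $0\le j\le t-1$. If $\Exp\big(U\,\big|\,|X\cap D|=j\big)\ge0$, then
\[
\Prb\big(U\ge0,\ |X\cap D|=j\big)\ge c_*\pi_t\, .
\]
\end{lemma}

\begin{proof}
Let $Y$ be a uniform $(k-j)$-subset of $[n]\setminus D$. If $j\ge1$, partition $D$ into parts $D_1,\ldots,D_j$ of sizes at least $\lfloor m/j\rfloor$, and choose $Z_l$ uniformly from $D_l$, with $Y,Z_1,\ldots,Z_j$ independent. Set
\[
V=F\big(Y\cup\{Z_1,\ldots,Z_j\}\big)\, ,
\]
which means $V=F(Y)$ when $j=0$. If the partition is chosen uniformly among those with prescribed part sizes, then $\{Z_1,\ldots,Z_j\}$ is a uniform $j$-subset of $D$. By the hypothesis, we can thus fix a partition for which $\Exp(V)\ge0$.

We now compare $\|V\|_2$ with $\|V\|_1$. For $0\le i\le j$ and $0\le s\le t$, let $\mathcal V_{i,s}$ be the linear span of the variables
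\[
\one_{\{S\subseteq Y\}}\prod_{l\in L}\one_{\{Z_l=v_l\}}\, ,\qquad S\subseteq[n]\setminus D,\quad L\subseteq[i],\quad v_l\in D_l,\quad|S|+|L|\le s\, ,
\]
and let $\mathcal V_{i,-1}=\{0\}$. Then $V\in\mathcal V_{j,t}$. Set $q=t/p$. We have $m\le q$ by~\eqref{eq:m}, and $\frac{n-m}{k-j}\le q$ because $k-j\ge k/t$. We claim that there is a constant $B=B(t)$ such that
\begin{equation}\label{eq:induction}
\|h\|_2^2\le5^iB\,q^s\,\|h\|_1^2\qquad\text{for all } h\in\mathcal V_{i,s}\, .
\end{equation}

Let $i=0$. Then $h$ is a constant or a U-statistic of order $\min\{s,k-j\}$ of the sample $Y$. Since $n-m\ge2(k-j)$, Lemma~\ref{lem:second} gives~\eqref{eq:induction} for a suitable $B\ge1$.

Now let $i\ge1$, put $M=|D_i|\le q$, and write
\[
h=\bar h+\sum_{v\in D_i}\one_{\{Z_i=v\}}\,h_v\, ,\qquad\bar h\in\mathcal V_{i-1,s},\quad h_v\in\mathcal V_{i-1,s-1}\, .
\]
After moving the average of the $h_v$ into $\bar h$, we may assume that $\sum_vh_v=0$. Then $\bar h$ is obtained from $h$ by averaging over $Z_i$. Hence $\|\bar h\|_1\le\|h\|_1$ and $\frac1M\sum_v\|h_v\|_1=\|h-\bar h\|_1\le2\|h\|_1$. By induction,
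\begin{align*}
\|h\|_2^2=\|\bar h\|_2^2+\frac1M\sum_v\|h_v\|_2^2
&\le5^{i-1}B\left(q^s\|h\|_1^2+\frac{q^{s-1}}M\Big(\sum_v\|h_v\|_1\Big)^2\right)\\
&\le5^{i-1}B\,\big(q^s+4Mq^{s-1}\big)\|h\|_1^2\, .
\end{align*}
As $M\le q$, this proves~\eqref{eq:induction}.

By~\eqref{eq:CS} and~\eqref{eq:induction}, we have $\Prb(V\ge0)\ge c\,\pi_t$; if $V$ vanishes identically, this is trivial. The law of $V$ is the law of $U$ conditioned on the event $\mathcal E$ that $|X\cap D|=j$ and $X$ meets each part $D_l$ once. It remains to show that $\Prb(\mathcal E)\ge c$. We have
\[
\Prb(\mathcal E)=\Big(\pi_j\prod_{l=1}^j|D_l|\Big)\cdot\prod_{i=0}^{k-j-1}\left(1-\frac{m-j}{n-j-i}\right)\, .
\]
By~\eqref{eq:m}, each part has at least $m/(2t)\ge1/(4tp)$ elements, so the first factor is at least $(4et)^{-j}$. The second is at least $(1-\frac3{2k})^k\ge e^{-3}$. The lemma follows.
\end{proof}

The second lemma replaces the Steiner system in the argument for~\eqref{eq:star} by a probability distribution with one prescribed block. For a $k$-set $K$ and $0\le j\le t-1$, define a random $k$-set $X^{K,j}$ in two steps. First choose $D$ uniformly among the $m$-sets containing $K$. Then choose $X^{K,j}$ uniformly among the $k$-sets that have exactly $j$ elements in $D$.

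\begin{lemma}\label{lem:design}
There are numbers $b_0,\ldots,b_{t-1}\ge0$, with $b_{t-1}>0$, such that for every kernel of order $t$ and every $k$-set $K$,
\begin{equation}\label{eq:quadrature}
\Exp(U)=\pi_tF(K)+\sum_{j=0}^{t-1}b_j\,\Exp\big(F(X^{K,j})\big)\, .
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
b_j=\sum_{i=j}^{t-1}(-1)^{i-j}\binom ij\binom mi(\pi_i-\pi_t)\, .
\]
When $m=k$, these are the classical block intersection numbers of an $S(t,k,n)$, multiplied by $\pi_t$. Binomial inversion gives
\begin{equation}\label{eq:inversion}
\sum_{j=0}^{t-1}b_j\binom ji=\binom mi(\pi_i-\pi_t)\qquad\text{for } 0\le i\le t\, ,
\end{equation}
where both sides vanish for $i=t$.

We first prove~\eqref{eq:quadrature}. Let $\nu$ be the signed measure on $k$-sets obtained by placing mass $\pi_t$ at $K$ and adding $b_j$ times the law of $X^{K,j}$, for each $j$. Since $|X^{K,j}\cap K|\sim\Hyp(m,k,j)$, identity~\eqref{eq:inversion} shows that, for $0\le i\le t$,
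\[
\sum_L\nu(L)\binom{|L\cap K|}{i}=\binom ki\left(\pi_t+\sum_{j=0}^{t-1}b_j\frac{\binom ji}{\binom mi}\right)=\binom ki\pi_i=\Exp\binom{|X\cap K|}{i}\, .
\]
So $\nu$ and the uniform distribution give the same integral to every polynomial of degree at most $t$ in $|L\cap K|$. Both measures are invariant under the permutations of $[n]$ that preserve $K$. If $|T\cap K|=u$, then the proportion of the $k$-sets $L$ with $|L\cap K|=s$ that contain $T$ is
\[
\frac{(s)_u\,(k-s)_{t-u}}{(k)_u\,(n-k)_{t-u}}\, ,
\]
which is a polynomial of degree $t$ in $s$. Hence $\nu$ gives mass $\pi_t$ to every star, and~\eqref{eq:quadrature} follows by linearity.

It remains to check the signs. For $0\le i\le t-2$, set
\[
r_i=(m-i)\,\frac{\pi_{i+1}-\pi_t}{\pi_i-\pi_t}>0\, .
\]
Taking ratios of consecutive terms in the definition of $b_j$, we find that
\[
b_j=\binom mj(\pi_j-\pi_t)\,\sigma_j\, ,\qquad\text{where}\qquad\sigma_j=\sum_{l=0}^{t-1-j}\frac{(-1)^l}{l!}\,r_jr_{j+1}\cdots r_{j+l-1}\, .
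\]
In particular $\sigma_{t-1}=1$, so $b_{t-1}>0$.

Suppose that $k^2\le n$. Then $r_i\le m\,\pi_{i+1}/\pi_i\le mp\le1$. The terms of $\sigma_j$ alternate in sign and do not increase in absolute value, so $\sigma_j\ge0$.

Suppose instead that $k^2>n$. Then $m=k=(1+o(1))\sqrt n$. For $i\le t-2$ we have $\pi_t\le p\,\pi_{i+1}$, and therefore
\[
r_i=(1+o(1))\,\frac{(k-i)^2}{n-i}=1+o(1)\, .
\]
For $j\le t-3$ it follows that $\sigma_j=\sum_{l=0}^{t-1-j}(-1)^l/l!+o(1)\ge\frac13-o(1)$, which is positive for large $n$. For $j=t-2$ we compute exactly:
\[
r_{t-2}=a\cdot\frac{\frac aN-\frac{a(a-1)}{N(N-1)}}{1-\frac{a(a-1)}{N(N-1)}}=\frac{a^2}{N+a-1}\, .
\]
Thus $\sigma_{t-2}=1-r_{t-2}$ is non-negative precisely when~\eqref{eq:fisher2} holds.
\end{proof}

We now prove the second assertion, with $\delta_t=\min\{1,c_*/2\}$. We may assume that $\Exp(U)=0$ and that $\Prb(U\ge0)\le(1+\delta_t)\pi_t$, since otherwise there is nothing to show. As $2\pi_t<1$, the variable $U$ is not constant. Let $T$ be the $t$-set given by Lemma~\ref{lem:almost}. For large $n$,
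\begin{equation}\label{eq:outside}
\Prb(U\ge0,\ T\not\subseteq X)\le(1+\delta_t)\pi_t-(1-C_*p)\pi_t<c_*\pi_t\, .
\end{equation}

Let $D$ be an $m$-set containing $T$, and let $0\le j\le t-1$. A sample with exactly $j$ elements in $D$ cannot contain $T$. Hence~\eqref{eq:outside} and Lemma~\ref{lem:shell} force
\[
\Exp\big(U\,\big|\,|X\cap D|=j\big)<0\, .
\]
Now let $K$ be any $k$-set containing $T$. Averaging the last inequality over the $m$-sets $D\supseteq K$ gives $\Exp(F(X^{K,j}))<0$ for all $j\le t-1$. By Lemma~\ref{lem:design},
\[
\pi_tF(K)=-\sum_{j=0}^{t-1}b_j\,\Exp\big(F(X^{K,j})\big)>0\, .
\]
So $U>0$ on the whole star of $T$. This gives $\Prb(U\ge0)\ge\pi_t$, with equality exactly when $U<0$ outside that star. Theorem~\ref{thm:exact} is proved.

\begin{remark}\label{rem:small}
The assumption $n\ge n_0(t)$ cannot simply be dropped. The triple $(t,k,n)=(4,5,9)$ satisfies~\eqref{eq:fisher}. For a fixed $5$-set $K$, the variable $U=\one_{\{X=K\}}=\prod_{v\notin K}(1-\one_{\{v\in X\}})$ has degree $4$. It reaches its mean on one sample, whereas a star has five members.
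\end{remark}

\section{Some applications}\label{sec:applications}

Our first application is to controlled sampling. There one wants to exclude a list of undesirable samples while keeping the low-order inclusion probabilities of simple random sampling (see~\cite{FH,RN}). Call a probability distribution on $k$-sets \emph{$t$-balanced} if it includes each $t$-set with probability $\pi_t$. Equivalently, it is a fractional Steiner system, rescaled to have mass one. A family $\mathcal F$ of $k$-sets is \emph{avoidable} if some $t$-balanced distribution gives it probability zero. The duality in the next proof is standard; Austrin and H{\aa}stad~\cite{AH} use it for product spaces.

\begin{corollary}\label{cor:designs}
Let $\mathcal F$ be a family of $k$-sets.
\begin{enumerate}
\item[(a)] If $t\le k\le n/2$ and $|\mathcal F|<\binom{n-t}{k-t}\big/(1+C_tk/n)$, then $\mathcal F$ is avoidable.
\item[(b)] Let $2\le t<k<n$ and $n\ge n_0(t)$, and assume~\eqref{eq:fisher}. If $|\mathcal F|\le(1+\delta_t)\binom{n-t}{k-t}$, then $\mathcal F$ is avoidable if and only if it contains no star.
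\item[(c)] If $2\le t<k<n$ and~\eqref{eq:fisher} fails, then a star with one member removed is not avoidable.
\end{enumerate}
\end{corollary}

\begin{proof}
The family $\mathcal F$ is avoidable if and only if the constant vector $(\pi_t)_T$ lies in the convex hull of the vectors $(\one_{\{T\subseteq K\}})_T$ with $K\notin\mathcal F$. By the separation theorem, this fails if and only if some kernel satisfies $F(K)<\Exp(U)$ for all $k$-sets $K\notin\mathcal F$. In other words, it fails if and only if $\mathcal F$ contains all samples with $U\ge\Exp(U)$, for some U-statistic $U$ of order $t$.

In (a), such a $U$ would be non-constant, because $\mathcal F$ omits some $k$-set. It would then contradict Theorem~\ref{thm:general}. In (b), such a $U$ forces $\mathcal F$ to contain a star, by Theorem~\ref{thm:exact}; conversely, a star is never avoidable. For (c), use the statistic~\eqref{eq:example}, with $K$ the removed member.
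\end{proof}

We end with two familiar statistics, for which the bound~\eqref{eq:star} remains sharp. The \emph{density} of a $t$-uniform hypergraph on $s$ vertices is its number of edges divided by $\binom st$.

\begin{corollary}\label{cor:examples}
Let $2\le t<k<n$ and $n\ge n_0(t)$, and assume~\eqref{eq:fisher}.
\begin{enumerate}
\item[(a)] In every $t$-uniform hypergraph on $n$ vertices with density $\rho$, at least $\binom{n-t}{k-t}$ sets of $k$ vertices induce a subhypergraph of density at least $\rho$.
\item[(b)] Let $t=2$, and let $(x_v,y_v)$, $v\in[n]$, be pairs of real numbers. For $L\subseteq[n]$ with $|L|\ge2$, let
\[
\operatorname{cov}(L)=\frac1{|L|(|L|-1)}\sum_{\{u,v\}\subseteq L}(x_u-x_v)(y_u-y_v)
\]
be their covariance on $L$. Then $\Prb\big(\operatorname{cov}(X)\ge\operatorname{cov}([n])\big)\ge\frac{k(k-1)}{n(n-1)}$.
\end{enumerate}
Both bounds are attained.
\end{corollary}

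\begin{proof}
The density induced on $X$ is a U-statistic of order $t$ with mean $\rho$, and $\operatorname{cov}(X)$ is a U-statistic of order two with mean $\operatorname{cov}([n])$. Theorem~\ref{thm:exact} gives both bounds. Equality holds in (a) for a hypergraph with one edge. In (b), take $x_1=1$, $y_2=-1$ and all other values zero. Then $\operatorname{cov}(X)$ is a positive multiple of $\one_{\{\{1,2\}\subseteq X\}}$.
\end{proof}

\end{document}
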